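# Characterizing distributions by observable operators: a short proof and a correction

Claude

*Autonomous unpublished manuscript*

**Abstract.** Jaeger represented the distribution of a stochastic process, in discrete or continuous time, by linear operators, and gave five conditions for a family of operators to describe a distribution. The long part of his argument is the sufficiency of these conditions. We prove it briefly for an arbitrary measurable space of values, with the countable additivity condition read entry by entry: each marginal is then a finite sum of products of signed measures. For models spanned by their reachable vectors, the conditions are necessary in a weaker reading. That reading is sufficient on standard Borel spaces, but not on all spaces. An example shows that no notion of convergence makes both directions true in complete generality.

**key words:** stochastic processes, distributions, observable operator models

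## 1 Introduction.

This article gives a short proof of Jaeger's characterization [9] of distributions by linear operators. We begin with the statement.

Let $T=\mathbb N$ or $T=\mathbb R_{\ge0}$, and let $(E,\mathfrak B)$ be a measurable space. A *distribution* is a projective family $(P_S)$ of probability measures on the products $E^S$, where $S\subseteq T$ is finite and nonempty. The marginals of any process $(X_t)_{t\in T}$ form such a family.

Let $C=\mathfrak B\times(T\setminus\{0\})$, and let $C^*$ be the set of words over $C$, including the empty word $\varepsilon$. For $w=(A_0,r_0)\dots(A_{n-1},r_{n-1})$ put $t_i=r_0+\dots+r_{i-1}$ and
$$P(w)=P_{\{t_0,\dots,t_{n-1}\}}(A_0\times\dots\times A_{n-1}),\qquad P(\varepsilon)=1 .$$
Thus the letter $(A,r)$ means "observe $A$, then wait for time $r$". The function $P$ determines the distribution.

**Definition 1** *A* structure $\mathcal A=(V,(e_j)_{j\in J},(\tau_a)_{a\in C},v_0)$ *consists of a real vector space with a basis, linear operators on it, and a vector. Let $\sigma v$ be the sum of the coordinates of $v$. Put $\tau_{a_0\dots a_{n-1}}=\tau_{a_{n-1}}\cdots\tau_{a_0}$, $\tau_\varepsilon=\mathrm{id}$, and $P_{\mathcal A}(w)=\sigma\tau_wv_0$. The structure is an* observable operator model *(OOM) of a distribution if*
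$$P_{\mathcal A}(w)=P(w)\quad\text{for all }w\in C^*.\tag{1}$$
*It is* spanned *if the vectors $\tau_wv_0$ span $V$.*

The five conditions are:

1. $\sigma v_0=1$,
2. $\sigma\tau_{(E,r)}=\sigma$,
3. $\sigma\tau_wv_0\ge0$ for all words $w$,
4. $\tau_{(\bigcup_kA_k,\,r)}=\sum_k\tau_{(A_k,r)}$ for disjoint $A_1,A_2,\ldots\in\mathfrak B$,
5. $\tau_{(A,r+s)}=\tau_{(E,s)}\tau_{(A,r)}$.

Since $V$ carries no topology, the series in condition 4 needs a meaning, which [9] leaves open. We treat two.

**Definition 2** *An operator identity holds* entrywise *if it holds for each matrix entry with respect to $(e_j)$. It holds* weakly *if it holds after applying both sides to any $v\in V$ and then applying any functional $\sigma\tau_w$.*

The entrywise reading is implied by every notion of convergence for which matrix entries are continuous. The weak reading is the one in which condition 4 is verified in [9, Prop. 7].

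**Proposition 1** *Let $(E,\mathfrak B)$ be an arbitrary measurable space.*

*(a) Every distribution has a spanned OOM of minimal dimension which satisfies conditions 1, 2, 3 and 5, and satisfies 4 weakly.*

*(b) Every spanned OOM satisfies 1–3, and satisfies 4 and 5 weakly.*

*(c) A structure which satisfies 1–3, satisfies 4 entrywise, and satisfies 5 at least weakly, is an OOM of a unique distribution.*

*(d) If $(E,\mathfrak B)$ is standard Borel, then in (c) it is enough that 4 holds weakly.*

Part (a) contains Propositions 6 and 7 of [9], and parts (b)–(d) correspond to its Proposition 8. The finite-alphabet Propositions 1 and 4 of [9] are special cases (Remark 1).

Our statement departs from the printed one in three places. Condition 5 has the form proved in [9, Prop. 7]; its restatement in [9, Prop. 8] interchanges $A$ and $E$, evidently by a misprint. Necessity is asserted for spanned structures satisfying (1), and weakly for conditions 4 and 5. Finally, the convergence in condition 4 is specified. Section 4 shows that the last two changes are forced.

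Two lines of earlier work are close to our proof.

Firstly, representing a function on words by shifting its argument is a classical device of realization theory [12] [3], related to Heller's stochastic modules [8]. For finite-valued processes it appears in [6, §5.2]. Our proof of (a) is this known argument, and we claim no improvement on it.

Secondly, a nonnegative function of rectangles that is a measure in each argument extends to the product space under compactness assumptions, but not in general [11] [2, Ch. 2]. The same issue arises when quantum instruments are composed [4]. Our proof of (d) is a version of the classical compactness argument.

The main simplification concerns (c), which allows arbitrary spaces and arbitrary dimension. The only earlier argument we know is the one in [9]. It builds a premeasure on a ring, checks independence of partitions, and seeks countable additivity by refining countable partitions, a step which has a gap (Remark 2). We instead write the measure down, by matrix multiplication. No partitions of rectangles have to be compared, and no premeasure has to be extended.

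The proof uses only textbook tools [7] [10]: the Jordan decomposition, product measures, uniqueness of finite measures on a $\cap$-stable generator, the monotone class theorem and, for (d), Kolmogorov's extension theorem for a finite alphabet.

## 2 Construction of OOMs from distributions.

The function $P$ of a distribution obeys five rules, for all words $u,w$:

- (R1) $P(\varepsilon)=1$,
- (R2) $P(u(E,r))=P(u)$,
- (R3) $P(u)\ge0$,
- (R4) $A\mapsto P(u(A,r)w)$ is countably additive,
- (R5) $P(u(A,r+s)w)=P(u(A,r)(E,s)w)$.

Rules R2 and R5 say that an observation of $E$ can be dropped. The others hold because each $P_S$ is a probability measure.

**Proof of Proposition 1(b).** In any structure,
$$P_{\mathcal A}(uaw)=\sigma\tau_w\,\tau_a\,\tau_uv_0 .$$
So the five rules for $P_{\mathcal A}$ are exactly the five conditions, with 2, 4 and 5 tested on the vectors $\tau_uv_0$, and with 4 and 5 read weakly. Hence the conditions imply the rules. In a spanned structure the rules imply the conditions, by linearity. In an OOM the rules hold by (1). □

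**Proof of Proposition 1(a).** On functions $f:C^*\to\mathbb R$ define $(\mathfrak t_af)(w)=f(aw)$. Then $(\mathfrak t_uf)(w)=f(uw)$. Let $\mathfrak G$ be the span of the functions $\mathfrak t_uP$. It is invariant under all $\mathfrak t_a$. Take $v_0=P$.

Since $0\le P(uw)\le P(u)$, we have $\mathfrak t_uP=0$ whenever $P(u)=0$. So a basis of $\mathfrak G$ can be chosen among the functions $\mathfrak t_uP/P(u)$ with $P(u)>0$. Each of these equals 1 at $\varepsilon$. Therefore $\sigma f=f(\varepsilon)$, and
$$\sigma\mathfrak t_wf=f(w)\qquad(f\in\mathfrak G).\tag{2}$$
With $f=P$ this is (1). The conditions now follow from (b). Condition 5 holds exactly, because by (2) the functionals $\sigma\mathfrak t_w$ separate the points of $\mathfrak G$.

For any OOM of the same distribution, define the linear map $\Phi$ by $(\Phi v)(w)=\sigma\tau_wv$. Then
$$\Phi v_0=P,\qquad\Phi\tau_a=\mathfrak t_a\Phi,\qquad(\Phi v)(\varepsilon)=\sigma v.\tag{3}$$
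Thus $\Phi V\supseteq\mathfrak G$, and $\dim V\ge\dim\mathfrak G$. □

This model is the *canonical* OOM of [9], and $\dim\mathfrak G$ is the *dimension* of the distribution.

Call a structure *reduced* if it is spanned and the functionals $\sigma\tau_w$ separate its points. For a reduced OOM, $\Phi$ is a bijection onto $\mathfrak G$. By (3), all reduced OOMs of a distribution are therefore isomorphic, by maps respecting the operators, $v_0$ and $\sigma$.

## 3 Construction of distributions from operators.

Each column of the matrix of $\tau_{(A,r)}$ has finitely many nonzero entries. The key fact is that their positions can be confined to a finite set independent of $A$. It can also be deduced from Nikodym's boundedness theorem [5, IV.9.8], but a direct proof is short.

**Proposition 2** *Let $(m_j)_{j\in J}$ be finite signed measures on $(E,\mathfrak B)$ such that, for each $A\in\mathfrak B$, only finitely many $m_j(A)$ are nonzero. Then all but finitely many $m_j$ vanish identically.*

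**Proof.** Call $A\in\mathfrak B$ *large* if infinitely many $m_j$ have a nonzero restriction to $A$. Suppose that $E$ is large.

If $A$ is large, there are infinitely many $j$ such that $m_j(A)=0$ but $m_j(B)\ne0$ for some measurable $B\subseteq A$. Choose such a $j$ and $B$. Then $m_j(A\setminus B)\ne0$ too, and one of $B$ and $A\setminus B$ is large. Set the other aside, and repeat inside the large one with a new index. This produces disjoint sets $D_1,D_2,\dots$ and distinct indices $j_1,j_2,\dots$ with $m_{j_k}(D_k)\ne0$.

Toss a fair coin for each $k$, and let $D$ be the union of the $D_k$ for which it shows heads. Reversing the $k$-th toss changes $m_{j_k}(D)$, so the event $m_{j_k}(D)\ne0$ has probability at least $1/2$. Hence, with probability at least $1/2$, infinitely many of these events occur. This contradicts the hypothesis. □

**Proof of Proposition 1(c) and (d).** As seen in Section 2, $P_{\mathcal A}$ obeys R1, R2, R3 and R5. In case (d) it also obeys R4.

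*Step 1: reduction to a fixed set of times.* For $S=\{0=t_0<\dots<t_{n-1}\}$ choose $t_n>t_{n-1}$ in $T$, and put $r_i=t_{i+1}-t_i$ and
$$p_S(A_0,\dots,A_{n-1})=P_{\mathcal A}\big((A_0,r_0)\dots(A_{n-1},r_{n-1})\big).$$
The choice of $t_n$ is immaterial, because R5 and R2 give $P_{\mathcal A}(u(A,r+s))=P_{\mathcal A}(u(A,r))$. Also $p_S\ge0$ and $p_S(E,\dots,E)=1$.

If $t\notin S$, choose $t_n>t$. Then $t$ splits one of the intervals $(t_i,t_{i+1})$. By R5, $p_{S\cup\{t\}}$ with argument $E$ at time $t$ equals $p_S$.

It thus suffices to find, for each such $S$, a measure $P_S$ whose values on rectangles are given by $p_S$. Since rectangles determine measures, the $P_S$ are then unique and projective. For $0\notin S$, take the marginal of $P_{S\cup\{0\}}$. The resulting distribution satisfies (1).

*Step 2: the measure in case (c).* Let $m^i_{kj}(A)$ be the coefficient of $e_k$ in $\tau_{(A,r_i)}e_j$. By condition 4, each $m^i_{kj}$ is a finite signed measure. By Proposition 2, for fixed $i$ and $j$ only finitely many of them are nonzero.

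Write $v_0=\sum_{j\in J_0}\alpha_je_j$ with $J_0$ finite. Recursively, let $J_{i+1}$ be the finite set of those $k$ for which $m^i_{kj}\neq0$ for some $j\in J_i$. Put
$$P_S=\sum_{j_0\in J_0}\cdots\sum_{j_n\in J_n}\alpha_{j_0}\;m^0_{j_1j_0}\otimes m^1_{j_2j_1}\otimes\dots\otimes m^{n-1}_{j_nj_{n-1}}.\tag{4}$$
The sum is finite, so $P_S$ is a finite signed measure. On $A_0\times\dots\times A_{n-1}$ its value is the matrix product $\sigma\tau_{(A_{n-1},r_{n-1})}\cdots\tau_{(A_0,r_0)}v_0$ written out, which is $p_S(A_0,\dots,A_{n-1})$.

Consequently $P_S\ge0$ on the algebra of finite disjoint unions of rectangles. The sets $G$ with $P_S(G)\ge0$ form a monotone class, so $P_S\ge0$ on all measurable sets. This proves (c).

*Step 3: the measure in case (d).* A standard Borel space is, up to isomorphism, a Borel subset $E$ of $K=\{0,1\}^{\mathbb N}$. For Borel sets $B_i\subseteq K$ put
$$p(B_0,\dots,B_{n-1})=p_S(B_0\cap E,\dots,B_{n-1}\cap E).$$
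By R3 and R4, this is a finite measure in each argument.

Letting each $B_i$ prescribe the first $k$ digits, we obtain a probability distribution on words of length $k$ over the finite alphabet $\{0,1\}^n$. By additivity these distributions are consistent as $k$ grows. They therefore define a probability measure $Q$ on $K^n$, and
$$Q(B_0\times\dots\times B_{n-1})=p(B_0,\dots,B_{n-1})$$
whenever each $B_i$ depends on finitely many digits.

Such sets form an algebra generating the Borel sets, and both sides are finite measures in each $B_i$. So the equation extends to all Borel sets, one argument after another. In particular $Q(E^n)=1$, and we take for $P_S$ the restriction of $Q$ to $E^n$. □

**Remark 1** Let $E$ be finite and $T=\mathbb N$. Given operators $(\tau_x)_{x\in E}$ with sum $\mu$, put $\tau_{(A,r)}=\mu^{r-1}\sum_{x\in A}\tau_x$. Then 4 and 5 hold automatically, and 2 becomes $\sigma\mu=\sigma$. Every $\tau_w$ is a sum of products of the $\tau_x$, so condition 3 and equation (1) need only be checked on those products. Parts (b) and (c) then give [9, Prop. 4]. Part (a), with the operators $\mathfrak t_{(\{x\},1)}$, gives [9, Prop. 1].

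Summing up, on a standard Borel space the distributions correspond one to one with the isomorphism classes of reduced structures satisfying 1–5, with 4 read weakly. Each such distribution belongs to a process, by Kolmogorov's extension theorem for standard Borel spaces [10].

On an arbitrary space, the same correspondence holds between distributions of finite dimension and reduced structures of finite dimension. In such a structure the functionals $\sigma\tau_w$ span the dual space, so the two readings of condition 4 coincide.

## 4 Sharpness of the hypotheses.

This section is not needed for the proof. It shows why the statement in [9] has to be amended.

We start with necessity. Each qualification in (b) is needed:

- *Spanning.* Adjoin to any OOM a basis vector $e$ with $\tau_ae=2e$. Equation (1) persists, but condition 2 fails.
- *All words.* The formula in [9, Prop. 8] prescribes (1) only for words whose last duration is 1. Let $X_0=x$ and $X_t=y$ for $t>0$. Take the basis $(v_0/2,v_1)$, with $\tau_{(A,r)}v_0=1_A(x)v_1$ and $\tau_{(A,r)}v_1=1_A(y)v_1$. Then (1) holds for all nonempty words, but $\sigma v_0=2$.
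- *Weakly.* Let $E$ be a single point. Take basis vectors $e_w$ indexed by the words in the letters $(E,r)$, with $v_0=e_\varepsilon$, $\tau_{(E,r)}e_w=e_{w(E,r)}$ and $\tau_{(\emptyset,r)}=0$. This is a spanned OOM in which 5 does not hold exactly.

For sufficiency we adapt the classical counterexamples built on nonmeasurable sets [1] [11].

**Proposition 3** *There are a real-valued process $Y$, a measurable space $(E,\mathfrak B)$, and a structure $\mathcal A$ over $(E,\mathfrak B)$ such that:*

*(i) every instance of conditions 1–5 for $\mathcal A$ is, operator for operator, an instance of the same condition for the canonical OOM of $Y$;*

*(ii) $\mathcal A$ is not an OOM of any distribution.*

**Proof.** Let $U$ be uniform on $[0,1)$. Put $Y_0=(U,0)$ and $Y_t=(U,1)$ for $t>0$. The values lie in $F=[0,1)\times\{0,1\}$, which we identify with $[0,2)$. Split $[0,1)$ into two sets $Z_0,Z_1$, both of outer Lebesgue measure 1 [7, §16]. Let
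$$E=(Z_0\times\{0\})\cup(Z_1\times\{1\}),$$
and let $\mathfrak B$ consist of the traces $A=A'\cap E$ of Borel sets $A'\subseteq F$.

A Borel set disjoint from $E$ has two Lebesgue null sections, so each $Y_t$ avoids it almost surely. Hence the canonical operator $\mathfrak t_{(A',r)}$ of $Y$ depends only on $A$ and $r$. Define $\mathcal A$ by $\tau_{(A,r)}=\mathfrak t_{(A',r)}$, keeping the space, basis and starting vector of the canonical OOM.

The set $E$ is represented by $F$. Disjoint sets $A_k$ have the disjoint representatives $A_k'\setminus\bigcup_{l<k}A_l'$, whose union represents $\bigcup_kA_k$. This proves (i).

If $\mathcal A$ were an OOM, the measure $Q=P_{\{0,1\}}$ on $E\times E$ would satisfy
$$Q(A_0\times A_1)=\operatorname{Prob}(Y_0\in A_0',\,Y_1\in A_1').$$
Then $Q$-almost every pair $((x,i),(y,i'))$ would have $i=0$ and $i'=1$, hence $x\in Z_0$ and $y\in Z_1$. For every $k$, the points $x$ and $y$ would also lie almost surely in the same dyadic interval of length $2^{-k}$. So $x=y$ almost surely, which is impossible since $Z_0\cap Z_1=\emptyset$. □

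Now fix any notion of convergence for series of operators. If the canonical OOM of $Y$ satisfies condition 4 in that sense, then $\mathcal A$ satisfies all five conditions and yet describes no distribution. Thus [9, Prop. 7] and the sufficiency in [9, Prop. 8] cannot both hold on all spaces under a single reading. In particular, "standard Borel" cannot be dropped from (d), and "weakly" cannot be replaced by "entrywise" in (a).

**Remark 2** The gap in [9] is in Step 1.1.2 of the proof of Proposition 8, where countably many rectangles are refined to a countable grid. Such a grid need not exist. Let $B_k\subseteq K$ be the set of sequences whose $k$-th digit is 1, and consider the partition of $\mathbb N\times K$ into the rectangles $\{k\}\times B_k$ and $\{k\}\times(K\setminus B_k)$. In any common grid the second factors are single points, so the grid is uncountable.

## 5 Conclusion.

The five operator conditions are five elementary rules for probabilities of words, and the known shift construction turns such probabilities into operators. Under the entrywise reading, the way back is formula (4), which is valid on every measurable space. Under the weak reading, on standard Borel spaces, it reduces to the case of a finite alphabet.

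Two questions are left open here:

- On exactly which measurable spaces is the weak reading of condition 4 sufficient?
- Can conditions 1–5 be supplemented by a simple condition on the operators that gives a characterization on all measurable spaces and in all dimensions?
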